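# Constant Envy at Every Level of a Hierarchy under Bounded Additive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible goods to the leaves of a weighted tree, in the multilevel model of Lucet, Benabbou, Beynier and Maudet. An internal node enjoys the total utility of its leaves, and it evaluates other bundles by their weighted average (agnostic) value. Envy-freeness up to one good can be unattainable in this model, even between siblings. We prove that envy can nevertheless be bounded by absolute constants, between all pairs of nodes at once. If utilities are additive and item values lie in $[0,1]$, there is a complete allocation in which no node has weighted envy towards any other node, after a constant number of goods is removed from the envied bundle and a constant is added to the utility of the envious node. The constants do not depend on the tree, the weights or the number of goods. A single price vector certifies all these comparisons. We also show that neither relaxation can be dropped. The result is existential and the constants are large.

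## 1 Introduction

Many resources reach individuals through a chain of organizations. A ministry equips regions, a region equips hospitals, and a hospital equips its wards. Each of these bodies wants fair treatment. A ward compares itself with the ward next door, but also with wards in other hospitals, and a region compares itself with other regions.

Lucet et al. [14] model this situation by a weighted tree whose leaves have additive utilities. They propose three ways for an internal node to evaluate a bundle that it does not hold. The *agnostic* one assumes that the bundle would be shared among the leaves of the node in proportion to their entitlements. Their results for this notion are negative. An allocation that is weighted envy-free up to one good (WEF1) between siblings may not exist, and their multilevel round robin gives no constant-factor approximation on trees of height three. They contrast this with the $1/3$-approximation known for two levels [16].

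This raises a basic question: does a larger hierarchy force more envy? There is a natural reason to expect so. An error of one good is harmless for one leaf, but the errors of many leaves add up at their ancestors, and correcting them at one level disturbs the other levels. We show that the answer is no when envy is measured in units of the largest item value.

**Related work.** Weighted envy-freeness up to one good is due to Chakraborty et al. [9]. Relaxations that both add and remove a good appear in [4], and with weights in [1,12]. Normalizing item values to $[0,1]$ is standard in work on subsidies [7].

Scarlett et al. [16] consider two levels, with groups weighted by size. They combine envy-freeness up to one good (EF1) between all individuals with a $1/3$-approximation of agnostic WEF1 between groups. Lucet et al. [14] combine individual and group guarantees at any depth, provided that all leaves below each child of the root have the same utilities. Other two-level models are studied in [8,11], and multilevel matroid-rank utilities in [15]. Conitzer et al. [10] treat all groups at once, but their relaxations allow one good per *member*. Our bounds are per *node*, however many leaves it has. To our knowledge, no bound independent of the hierarchy was known for comparisons between all nodes under heterogeneous additive utilities.

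Our proof starts from a market, following Varian [18] and Barman and Krishnamurthy [4]. Rounding an ordinary market equilibrium so that every node keeps its spending is a two-sided unsplittable flow problem. The best general bound for that problem is logarithmic [13], and a constant bound is open even for prefix-constrained assignments [2,6]. We avoid this obstacle by changing the market, at the cost of exact Pareto optimality. Our rounding uses the floating-variable arguments of Beck and Fiala [5] and of Bárány and Grinberg [3], together with heavy paths [17].

**Contributions.** For every weighted tree and all additive utilities with item values in $[0,1]$, we prove that some complete allocation bounds the agnostic envy between *any* two nodes by absolute constants. The two nodes may be siblings, individuals in different branches, or groups at different levels. The allocation is an approximate competitive equilibrium for all nodes under the same prices (Theorem 1). It is therefore also proportional at every node, and Pareto optimal for the leaves, up to an additive constant (Corollary 1). Proposition 1 shows that both relaxations in our notion are needed.

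The main new tool is a market in which intervals of leaves buy goods jointly and must beat their utility targets by a fixed fee. Where the winning intervals are short, the fees create a surplus that pays for rounding. Where they are long, the goods can be moved freely, and rounding errors can be made to cancel.

## 2 Model

We use the model of [14].

**Hierarchical structure.** The agents are the nodes of a rooted tree with root $1$. Node $i$ has a weight $w_i>0$, a set of children $\mathcal C(i)$, and a set $\mathcal L(i)$ of leaves in its subtree. Write $\mathcal L=\mathcal L(1)$. The *entitlements* are defined by
$$W_1=1,\qquad W_j=W_i\cdot \frac{w_j}{\sum_{k\in\mathcal C(i)}w_k}\quad (j\in\mathcal C(i)).$$
Thus $W_i=\sum_{x\in\mathcal L(i)}W_x$, and $W_j/W_k=w_j/w_k$ for siblings.

**Allocations.** A complete allocation $\pi$ partitions a set $\mathcal G$ of $m$ goods among the leaves. The bundle of node $i$ is $\pi(i)=\bigcup_{x\in\mathcal L(i)}\pi(x)$.

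**Utility model.** Each leaf $x$ has an additive utility $u_x$. Throughout, $u_x(g)\in[0,1]$ for all $x$ and $g$. This amounts to choosing the largest item value in the instance as the unit. We assume that every good has positive value for some leaf, since other goods can be given to anyone without affecting envy. The utility of node $i$ and its *agnostic estimate* of a bundle $S$ are
$$v_i(\pi)=\sum_{x\in\mathcal L(i)}u_x(\pi(x)),\qquad \bar v_i(S)=\sum_{x\in\mathcal L(i)}\frac{W_x}{W_i}\,u_x(S).$$

**Fairness.** The notion M[agno]-WEF1 of [14] compares siblings only. We compare all pairs of nodes.

**Definition 1 (G[agno]-WEF$^c_b$).** An allocation $\pi$ is *globally agnostic weighted envy-free up to $(b,c)$* if, for all nodes $j,k$, there is a set $D\subseteq\pi(k)$ with $|D|\le b$ such that
$$\frac{v_j(\pi)+c}{W_j}\ \ge\ \frac{\bar v_j(\pi(k)\setminus D)}{W_k}.$$

For siblings, the case $b=1$, $c=0$ is the M[agno]-WEF1 condition. If $w_i=|\mathcal L(i)|$ for all $i$, the definition gives $u_x(\pi(x))+c\ge u_x(\pi(y)\setminus D)$ for any two leaves $x,y$.

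*Example 1.* Take two groups of $N$ leaves with equal weights, and $3N$ goods that everyone values at $1$. Give two goods to each leaf of the first group and one to each leaf of the second. This allocation is EF1 between all leaves, but the comparison between the groups requires $b+c\ge N$.

## 3 General additive valuations

### 3.1 One price vector for all levels

**Theorem 1.** *Let $b=2500$ and $c=45000$. For every weighted tree and all additive utilities with item values in $[0,1]$, there are a complete allocation $\pi$ and positive prices $p$ with $p(\mathcal G)=1$ such that, for every node $j$:*

1. *there is $D_j\subseteq\pi(j)$ with $|D_j|\le b$ and $p(\pi(j)\setminus D_j)\le W_j$;*
2. *$\bar v_j(S)\le p(S)\,(v_j(\pi)+c)/W_j$ for every bundle $S$.*

So every node respects its budget $W_j$ up to $b$ goods. No bundle within that budget has an estimated value more than $c$ above the utility of the node. The proof is in Section 4. We have not tried to optimize the constants.

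**Corollary 1.** *The allocation $\pi$ of Theorem 1 has the following properties.*

1. *It is G[agno]-WEF$^c_b$, and the removed set depends only on the envied node.*
2. *Every node satisfies $v_j(\pi)+c\ge W_j\,\bar v_j(\mathcal G)$.*
3. *Every allocation $\pi'$ satisfies $\sum_{x\in\mathcal L}W_x\,v_x(\pi')/(v_x(\pi)+c)\le 1$. In particular, no allocation improves every leaf by more than $c$.*

*Proof.* For the first two claims, apply part 2 of the theorem to $S=\pi(k)\setminus D_k$ and to $S=\mathcal G$. For the third, apply it to each leaf $x$ with $S=\pi'(x)$, and sum the prices. ∎

### 3.2 On the need for both relaxations

One might hope to replace the allowance $c$ by the transfer of a few goods, valued by $\bar v_j$. For comparisons between all nodes, this is impossible.

**Proposition 1.** *Let $N$ be a multiple of $4$. There is a tree with $2N$ leaves and weights $w_i=|\mathcal L(i)|$ with the following properties.*

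1. *For some instance on this tree, a complete G[agno]-WEF$^c_0$ allocation exists only if $c\ge N$.*
2. *For another instance, every complete allocation has nodes $j,k$ such that any $S\subseteq\pi(k)$ with*
$$\frac{v_j(\pi)+\bar v_j(S)}{W_j}\ge\frac{\bar v_j(\pi(k)\setminus S)}{W_k}$$
*has size at least $(N-8)/10$. In particular, $c=0$ is impossible for every constant $b$.*

*Proof.* Each of the two children of the root is the root of a comb. A comb has leaves $x_1,\dots,x_N$, and each set $\{x_1,\dots,x_i\}$ is the leaf set of a node.

For the first claim, take one good that everyone values at $1$. Let $k$ be the leaf that holds it, and let $j$ be the root of the other comb. Definition 1 requires $2c\ge 2N$.

For the second, take $N$ goods, each worth $N^{2(i-N)}$ to the leaf $x_i$ of either comb. The root $k$ of one comb holds at least $N/2$ goods. In the other comb, some leaf $x_i$ with $i>N/4$ holds nothing. Let $j$ be the node with leaves $x_1,\dots,x_i$, and let $\beta$ be its estimate of one good. Then $v_j(\pi)\le u_{x_i}(g)/N\le\beta$. With $s=|S|$, the displayed inequality implies $(1+s)/i\ge (N/2-s)/N$. Since $i>N/4$, we get $s\ge(N-8)/10$. ∎

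## 4 On the existence of G[agno]-WEF$^c_b$ allocations

We now prove Theorem 1. We build a fractional equilibrium and cut the leaves into blocks, each of which earns a constant surplus. We spend that surplus on rounding across blocks. Inside a block, we then round without any further loss of total utility.

Fix $\varepsilon=1/40$ and $\Gamma=3000$. For a vector $z$ indexed by leaves, write $z(J)=\sum_{x\in J}z_x$.

### 4.1 Ordering the leaves

The quantities $W_i$, $v_i$ and $\bar v_i$ depend only on $\mathcal L(i)$ and on the entitlements of the leaves. By inserting and contracting nodes, we may therefore assume that every internal node has two children. We identify a node with its set of leaves.

At each internal node, call a child of largest entitlement *heavy* and the other child *light*. The *rank* of a node is the number of light nodes on its path from the root, itself included. Place the heavy child on the left if its parent has even rank, and on the right otherwise. This orders the leaves. An *interval* is a nonempty set of consecutive leaves, so every node is an interval.

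For an internal node $Z$, follow heavy children from $Z$ down to a leaf. The *cells* of $Z$ are this leaf and the light children of the nodes on the path. They partition $Z$ into intervals, and they have two properties.

- **(T1)** Every node on the path is the union of the first few or of the last few cells of $Z$.
- **(T2)** If a cell $Y$ is not a leaf, its rank is one more than that of $Z$. Its sibling has entitlement at least $W(Y)$, and lies to its left if $Z$ has even rank and to its right otherwise.

### 4.2 A market for intervals

For a set $J$ of leaves, let $U_J(g)=\sum_{x\in J}W_xu_x(g)$.

**Lemma 1.** *There are positive prices $p$ with $p(\mathcal G)=1$, real numbers $(a_x)_{x\in\mathcal L}$, and numbers $\varphi_{I,g}\ge0$ indexed by intervals and goods, with the following properties. Writing $e_J(g)=U_J(g)/p_g-a(J)$,*

- **(M1)** *$e_I(g)\le\Gamma$ for all intervals $I$ and goods $g$, with equality if $\varphi_{I,g}>0$;*
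- **(M2)** *$\sum_{I\ni x}\sum_g\varphi_{I,g}=1$ for every leaf $x$;*
- **(M3)** *$\sum_I\varphi_{I,g}W(I)=p_g$ for every good $g$.*

Here the members of $I$ pool a share $\varphi_{I,g}$ of their budgets to buy $g$, and they divide it in proportion to their entitlements. The number $a_x$ is the utility target of $x$, and $\Gamma$ is the fee.

*Proof.* Let $\Phi$ be the nonempty polytope of nonnegative vectors satisfying (M2). For $\varphi\in\Phi$, put $s_g(\varphi)=\sum_I\varphi_{I,g}W(I)$. These numbers sum to $1$. For positive prices $p$, consider the linear program
$$\mathrm{LP}(p):\qquad \max_{\varphi\in\Phi}\ \sum_{I,g}\varphi_{I,g}\left(\frac{U_I(g)}{p_g}-\Gamma\right).$$
Let $0<\eta\le 1/(2m)$. By Kakutani's theorem, some $\varphi\in\Phi$ is optimal for the prices $p_g=\eta+(1-m\eta)s_g(\varphi)$.

Since $U_I(g)\le W(I)$, the optimum is at most $\sum_g s_g(\varphi)/p_g\le2m$. Putting weight $1$ on the pair $(\mathcal L,g)$ is feasible, so $p_g\ge U_{\mathcal L}(g)/(2m+\Gamma)$. This positive bound does not depend on $\eta$.

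Letting $\eta\to0$ along a convergent subsequence, we obtain $\varphi$ that is optimal for the positive prices $p=s(\varphi)$. This gives (M2) and (M3). Let $a$ be an optimal dual solution of $\mathrm{LP}(p)$. Dual feasibility and complementary slackness give (M1). ∎

Say that $g$ *fits* an interval $J$ if $J\subseteq I$ for some $I$ with $\varphi_{I,g}>0$. The set $I\setminus J$ consists of at most two intervals, so (M1) gives
$$|e_J(g)|\le\Gamma,\qquad\text{and}\qquad e_J(g)\ge0\ \text{ if $J$ is a prefix or suffix of $I$.}\tag{1}$$

Let $\nu_x$ be the total $\varphi$-weight of the intervals that end at leaf $x$. If $x$ is not the last leaf, then by (M2) this is also the weight of those that start at the next leaf. Partition the leaves from left to right into intervals called *blocks*. Each block is as long as possible subject to the sum of $\nu_x$ over all its leaves except the last being at most $\varepsilon$.

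The utility that the market gives to an interval $J$ is
$$V(J)=\sum_{I,g}\varphi_{I,g}\frac{U_{I\cap J}(g)}{p_g}=a(J)+\sum_{I,g}\varphi_{I,g}\,e_{I\cap J}(g).$$

**Lemma 2.** *If $J$ is a union of $r\ge1$ consecutive blocks, then $V(J)\ge a(J)+\Gamma\varepsilon(r-1)-\Gamma$.*

*Proof.* By maximality of the blocks, the intervals that end in $J$ have weight at least $\varepsilon(r-1)$. Among the intervals that start before $J$, let $\theta_1$ be the weight of those that end in $J$, and $\theta_2$ the weight of those that end after $J$. Then $\theta_1+\theta_2\le1$ by (M2).

The intervals contained in $J$ have weight at least $\varepsilon(r-1)-\theta_1$, and each contributes $\Gamma$ per unit of weight. By (1), those that extend beyond $J$ on one side contribute at least $0$. Those that extend beyond it on both sides contribute at least $-\Gamma\theta_2$ in total. ∎

### 4.3 Plans

We measure amounts of goods by their price, which we call *mass*. A mass $\mu$ of good $g$ has *size* $\mu/p_g$. When placed at leaf $x$, it has *value* $\mu\,u_x(g)/p_g$, which is at most its size.

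**Definition 2 (Plan).** A *plan* on an interval $Z$ is a finite list of *pieces*. A piece $q$ has a good $g_q$, a mass $\mu_q$, and a *window*, which is an interval $I_q\subseteq Z$ that $g_q$ fits. Its *thickness* is $t_q=\mu_q/W(I_q)$. Each piece is of one of two kinds, *rigid* or *flexible*, and flexible pieces have window $Z$. We require
$$\sum_q\mu_q=W(Z),\qquad \sum_{q\text{ rigid}}t_q\le1-\varepsilon.$$

Pieces of mass zero are always deleted. A plan describes a fractional allocation in which the flexible pieces fill the room left by the rigid ones. Put
$$\rho_x=1-\sum_{q\text{ rigid},\ x\in I_q}t_q\in[\varepsilon,1].$$
The total flexible mass is then $R=\sum_{x\in Z}\rho_xW_x$. A rigid piece puts mass $t_qW_x$ at each $x\in I_q$. A flexible piece puts mass $(\mu_q/R)\rho_xW_x$ at each $x\in Z$. Every leaf receives total mass $W_x$, and the total value is
$$\mathrm{val}(P)=a(Z)+\sum_{q\text{ rigid}}t_q\,e_{I_q}(g_q)+\sum_{q\text{ flexible}}\frac{\mu_q}{R}\Big(e_Z(g_q)-\sum_{q'\text{ rigid}}t_{q'}\,e_{I_{q'}}(g_q)\Big).\tag{2}$$

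We use three facts about plans.

- **(P1)** $|\mathrm{val}(P)-a(Z)|\le3\Gamma$. This follows from (1) and (2).
- **(P2)** If only pieces of one kind change their masses, and their total mass stays fixed, then $\mathrm{val}(P)$ is affine in these masses.
- **(P3)** If $Z$ is cut into two intervals, restricting the fractional allocation gives a plan on each of them. Windows are intersected with the intervals, rigid thicknesses and the ratios $\mu_q/R$ of flexible pieces are unchanged, and the two values sum to $\mathrm{val}(P)$.

Fact (P1) holds whichever goods a plan contains. This is why errors will not accumulate.

Some pieces will be declared *frozen*. They only reserve room, and we subtract their value when necessary. A plan is *clean* if each piece that is not frozen is a *whole good*, meaning that $\mu_q=p_{g_q}$, and these goods are distinct.

### 4.4 Rounding across blocks

**Lemma 3.** *There are clean plans $P_B$ on the blocks $B$ such that no good is whole in two of them, the frozen pieces of each $P_B$ have total size at most $37$, and $\mathrm{val}(P_B)\ge V(B)-\Gamma\varepsilon/2$.*

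*Proof.* We proceed in two steps.

*Step 1: choosing the kinds.* Fix a block $B$. For each pair with $\varphi_{I,g}>0$ and $I\cap B\ne\emptyset$, create a piece of $g$ with window $I\cap B$ and thickness $\varphi_{I,g}$. Call it *spanning* if $I\supseteq B$, and *short* otherwise. By the definition of blocks, the total thickness is at most $1+\varepsilon$. The spanning pieces have total thickness at least $1-\varepsilon$, and the short pieces at most $2\varepsilon$.

Let $\tau_g$ and $\kappa_g$ be the spanning and the short thickness of good $g$. Sort the goods with $\tau_g>0$ by increasing $\kappa_g/\tau_g$. In this order, declare their spanning pieces flexible until the flexible thickness is exactly $2\varepsilon$, cutting one piece in two if needed. Let $g_B$ be the last good used, and let $F$ be the set of goods before it. Declare all other pieces rigid. We obtain a plan with $\rho_x=2\varepsilon$ for all $x$ and with value $V(B)$.

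Let $S$ be the set of short pieces of goods in $F$. By the choice of the order, their total thickness $t$ is at most $4\varepsilon^2/(1-\varepsilon)$. Make these pieces flexible, keeping their masses. This is allowed because the goods in $F$ fit $B$.

To bound the loss, let $\bar e_J$ and $\bar e'_J$ be the mass-weighted averages of $e_J(g_q)$ over the flexible pieces before and after this change. The value changes by
$$2\varepsilon(\bar e'_B-\bar e_B)+\sum_{q\in S}t_q\big(\bar e'_{I_q}-e_{I_q}(g_q)\big),$$
where $t_q$ and $I_q$ are the old thicknesses and windows. The pieces of $S$ make up at most a fraction $t/(2\varepsilon)$ of the new flexible mass. By (1), each of the two terms is therefore at least $-2\Gamma t$. The loss is at most $16\Gamma\varepsilon^2/(1-\varepsilon)\le\Gamma\varepsilon/2$.

Now each good other than $g_B$ has pieces of only one kind in $B$.

*Step 2: moving mass between blocks.* Give each good a *pool*, initially empty. When we freeze a piece, it stays in its plan with its current mass, and we add an equal mass to the pool of its good. By (M3), the pool of $g$ and its unfrozen pieces have total mass $p_g$. We maintain this property.

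First freeze the pieces of $g_B$ in each block $B$. Their total size is at most $1$. Call an unfrozen piece *fractional* if it is not a whole good. Whenever a block has between $1$ and $36$ fractional pieces, freeze them all. That block never changes again.

Otherwise, suppose that $n'\geq 1$ blocks have fractional pieces, each at least $37$. The *entries* of a good are its fractional pieces, together with its pool if the pool is nonempty. A good with a fractional piece has $k\ge2$ entries, and these contain $\lfloor k/2\rfloor\ge k/3$ disjoint pairs. In total we get at least $37n'/3$ disjoint pairs.

Choose a kind for each block independently and uniformly at random. Call a pair *usable* if each piece in it has the kind chosen for its block. Two entries of a good in the same block have the same kind, so each pair is usable with probability at least $1/4$. Hence some choice leaves at least $37n'/12>3n'$ usable pairs.

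Moving mass within these pairs gives more than $3n'$ independent directions. For each of the $n'$ blocks, require that its mass, its total rigid thickness and its value stay unchanged. By (P2), these are three linear equations per block. So there is a nonzero solution, and we follow it until an entry vanishes.

Each move reduces the number of entries, and freezing does not increase it. The process therefore ends with the required plans. ∎

Call a good *leftover* if it is whole in no plan $P_B$. The plans have total mass $1=p(\mathcal G)$. Hence the total price of the leftover goods equals the total mass of the frozen pieces of these plans.

### 4.5 Rounding inside a block

The *cells of a block* are the maximal nodes contained in it. We define *frames* recursively: every block is a frame, and every cell of a frame is a frame. A block that happens to be a node is regarded as a separate frame whose only cell is that node. A leaf has no cells. A *segment* of a frame is the whole frame, or the union of its first few or last few cells.

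Algorithm 1 takes a clean plan on a frame $Z$. It returns a *placement*, which is a probability distribution $\sigma_q$ on $Z$ for each piece $q$. The placement puts mass $\mu_q\sigma_q(x)$ of $q$ at leaf $x$.

The algorithm visits the cells from left to right and keeps a plan $Q$ on those not yet visited. Meanwhile, a whole good of the input may be divided into several *parts*. At most one part is an unfrozen piece of $Q$. The others are *deposits*, each consisting of a mass and a fixed distribution on a visited cell. A good is *split* if it has at least two parts of positive mass.

The *current value* is $\mathrm{val}(Q)$ plus the value of everything placed in the visited cells. To *optimize* a set of masses means to move to a vertex of the stated polytope that maximizes the current value. In the cut step, the value of the new plan $P_i$ is included. By (P2), the objective is affine each time.

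---

**Algorithm 1: Sweep$(Z,P)$**

If $Z$ has no cells, place every piece at its only leaf. Otherwise let $Y_1,\dots,Y_r$ be its cells from left to right, set $Q=P$, and do the following for $i=1,\dots,r$.

1. **Cut.** If $i=r$, set $P_i=Q$ and let $Q$ be empty. Otherwise use (P3) to cut $Q$ into a plan $P_i$ on $Y_i$ and a new plan $Q$ on the later cells. Consider the unfrozen pieces that were cut in two.
   - Optimize how the rigid ones are divided between the two plans. Keep fixed the rigid mass of $P_i$ and the total rigid thickness of each plan.
   - Then optimize how the flexible ones are divided. Keep fixed the flexible mass of $P_i$.
2. **Recurse.** Freeze every unfrozen piece of $P_i$ that is not a whole good, and call these pieces *new*. Run Sweep$(Y_i,P_i)$. Replace each new piece, among the things placed in $Y_i$, by a deposit with the same mass and distribution. Later changes to deposits do not alter $P_i$ or its own placement.
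3. **Merge.** Consider the parts of the split goods, and keep the total mass of each such good fixed.
   - Optimize the masses of the parts of the rigid goods. Keep fixed the rigid mass and the total rigid thickness of $Q$.
   - Then optimize those of the flexible goods. Keep fixed the flexible mass of $Q$.

Return the resulting placement. A frozen piece of $P$ is placed as its restrictions to the cells are.

---

**Lemma 4.** *The placement returned by Sweep$(Z,P)$ has the following properties.*

1. *Its value is at least $\mathrm{val}(P)$.*
2. *The distribution of a frozen piece is supported on its window. There it is proportional to $W_x\tilde\rho_x$, for some numbers $\tilde\rho_x\in[\varepsilon,1]$.*
3. *Each plan $P_i$ has at most $7$ new pieces, and each has a prefix or a suffix of $Y_i$ as its window. Each whole good of $P$ ends either as a whole good of one plan $P_i$ or as a single deposit.*
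4. *For each segment $K$ of $Z$, the value placed in $K$ is at least $a(K)-6\Gamma-3$. Apart from at most three whole goods, the pieces of $P$ put mass at most $W(K)$ in $K$.*

*Proof.* We use induction on frames. The case of a leaf follows from (P1). In general, the constraints ensure that $P_i$ and $Q$ are always plans. Each optimization is over a polytope containing the current point. Together with the induction hypothesis, this shows that the current value never decreases, which proves part 1.

For part 2, a frozen rigid piece keeps its thickness in every restriction, so it is spread in proportion to $W_x$. No optimization changes the flexible mass of a plan or the mass of a frozen piece. Hence a frozen flexible piece keeps its ratio $\mu_q/R$ in every restriction, down to the leaves. The flexible mass of the plan at a leaf $x$ lies in $[\varepsilon W_x,W_x]$, which gives the claim.

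For part 3, the two polytopes of the cut step are boxes intersected with three equations and with one equation. So at most four unfrozen pieces remain cut in two. The two polytopes of the merge step have one equation per good, plus two further equations and one further equation respectively. So at most three goods are split after each merge. After the last merge no good is split, because $Q$ is empty.

A new piece of $P_i$ either remains cut in two at step $i$, or belongs to a good that was split before step $i$. This gives at most seven new pieces. In the first case the window extended to a later cell, so its restriction is a suffix of $Y_i$. In the second case the original window meets an earlier cell, so its restriction is a prefix.

For part 4, the case $K=Z$ follows from part 1 and (P1). Now let $i<r$, $H=Y_1\cup\dots\cup Y_i$ and $H'=Z\setminus H$. Consider the state after merge $i$. Let $Q$ be the plan on $H'$ and let $E$ be the set of split goods, so $|E|\le3$. The mass placed in $H$ is exactly $W(H)$, and the value placed there is at least
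$$\mathrm{val}(P)-\mathrm{val}(Q)\ge a(H)-6\Gamma.$$

From then on, only goods of $E$ can move between $H$ and $H'$, and nothing else changes in $H$. This proves the mass bounds for both $H$ and $H'$. It also shows that the value in $H$ changes by at most $3$, which proves the value bound for $H$. Since the current value does not decrease, the final value in $H'$ is at least $\mathrm{val}(Q)-3\ge a(H')-3\Gamma-3$. ∎

Run Sweep$(B,P_B)$ on every block. The recursive calls define a plan $P_Z$ on every frame $Z$. Each good that is not leftover either remains whole down to a leaf, or ends as a deposit in exactly one frame $Y$. In the second case we say that it *floats at* $Y$. At most seven goods float at any frame.

### 4.6 Placing the floating goods

A node may lie below many frames. We must check that it does not collect frozen pieces or floating goods from all of them.

Call a distribution on a frame *left-sided* if it has the form in Lemma 4(2) with a prefix as window, and *right-sided* if the window is a suffix. Label each new piece with one side that describes its distribution. Its restrictions, and its good if that good floats there, inherit the label. Conditioning a distribution on a cell preserves its side.

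Say that a frame which is an internal node *favors* the left side if its rank is even, and the right side otherwise. Suppose that $Z$ favors the side of $\sigma$, and let $Y$ be a cell of $Z$ that is not a leaf. By (T2), if the window of $\sigma$ meets $Y$, it contains the sibling of $Y$. Hence
$$\sigma(Y)\le\frac{W(Y)}{W(Y)+\varepsilon W(Y)}=\frac{40}{41}.\tag{3}$$

**Lemma 5.** *Fix a side. Suppose that numbers $n_Z$ are given for the frames, with $n_B=0$ for each block. Suppose that for every cell $Y$ of a frame $Z$:*

- *$n_Y\le n_Z+7$;*
- *$n_Y\le\frac{40}{41}n_Z+8$ if $Z$ favors the side and $Y$ is not a leaf.*

*Then $n_Z\le622$ for every frame.*

*Proof.* Cells of blocks have $n_Y\le7$. Below them, the favored side alternates by (T2). By induction, internal nodes that favor the side have $n_Z\le615$. The other internal nodes have $n_Z\le\frac{40}{41}\cdot615+8=608$. Leaves then have $n_Z\le622$. ∎

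By (3) and Lemma 4(3), this lemma applies to the total size of the frozen pieces of $P_Z$ with a given label. The unlabeled frozen pieces are restrictions of frozen pieces of the block. Therefore, for every frame $Z$,
$$\text{the frozen pieces of }P_Z\text{ have total size at most }2\cdot622+37=1281.\tag{4}$$

We now assign the floating goods to leaves, working from the top down. The goods *pending* at a frame $Z$ are those that float at $Z$ and those handed to $Z$ by its parent frame. Each has a one-sided distribution $\sigma_g$ on $Z$.

Treat the two sides separately. The numbers $\sigma_g(Y)$ form a fractional assignment of the pending goods to the cells of $Z$. The bipartite assignment polytope with integer capacities is integral. So we can hand each good to a single cell with $\sigma_g(Y)>0$, and condition $\sigma_g$ on that cell, in such a way that:

- each cell $Y$ receives at most $\lceil\sum_g\sigma_g(Y)\rceil$ goods of this side;
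- the total expected utility of these goods does not decrease.

Goods pending at a leaf are given to that leaf. By (3), Lemma 5 applies to the number of pending goods of each side. Thus
$$\text{at most }1244\text{ goods are pending at any frame.}\tag{5}$$

### 4.7 Proof of Theorem 1

Let $\pi_0$ be the allocation constructed so far. It assigns all goods except the leftover ones. For a set $K$ of leaves, let $\pi_0(K)$ be the goods they hold and $v_K(\pi_0)$ their total utility. Let $h_x$ be the mass that the frozen pieces of the *block* plans put at leaf $x$.

*Segments.* Let $K$ be a segment of a frame $Z$. Let $G_K$ be the set of whole goods of $P_Z$ that Sweep$(Z,P_Z)$ places in $K$. Every other good in $\pi_0(K)$ was pending at $Z$. The restrictions of the frozen pieces of the block are frozen in $P_Z$, and they put mass $h(K)$ in $K$. By Lemma 4(4) and (5), there is a set $D$ of at most $1247$ goods such that
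$$p(\pi_0(K)\setminus D)+h(K)\le W(K).\tag{6}$$

By Lemma 4(4) and (4), the goods of $G_K$ have expected utility at least $a(K)-6\Gamma-1284$. Their distributions are changed only at frames within the cells that form $K$. Such changes keep goods inside $K$ and never decrease the total expected utility there. Hence
$$v_K(\pi_0)\ge a(K)-6\Gamma-1284.\tag{7}$$

*Runs of blocks.* A block $B$ holds exactly the whole goods of $P_B$, so $p(\pi_0(B))+h(B)=W(B)$. By Lemmas 3 and 4(1),
$$v_B(\pi_0)\ge V(B)-\Gamma\varepsilon/2-37\ge V(B)-\Gamma\varepsilon,$$
because $\Gamma\varepsilon=75$. The surplus in Lemma 2 pays for this loss. Every union $J$ of consecutive blocks therefore satisfies
$$p(\pi_0(J))+h(J)=W(J),\qquad v_J(\pi_0)\ge a(J)-\Gamma-75.\tag{8}$$

*Nodes.* Every node is a disjoint union of at most two segments and at most one run of consecutive blocks. To see this, first suppose that the node lies inside a block. Take the lowest frame containing it. The node is that frame or lies on its heavy path, so it is a segment by (T1).

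Otherwise the node contains a possibly empty run of blocks and partly meets at most two more. It meets each of these in a prefix or a suffix. Any cell of such a block that meets the node is contained in it, since two nodes are nested or disjoint. So these intersections are segments.

Combining (6), (7) and (8), every node $j$ has a set $D$ of at most $2494$ goods with
$$p(\pi_0(j)\setminus D)+h(\mathcal L(j))\le W_j,\tag{9}$$
and
$$v_j(\pi_0)\ge a(\mathcal L(j))-13\Gamma-2643.\tag{10}$$

*Leftover goods.* Their total price is $h(\mathcal L)$. Lay them consecutively on $[0,h(\mathcal L))$, giving good $g$ length $p_g$. Divide the same range into consecutive half-open ranges of lengths $h_x$, in the order of the leaves. Give each leftover good to the leaf whose range contains its left end. Let $\pi$ be the resulting complete allocation.

The leftover goods received by a node $j$, except possibly the last one, have total price at most $h(\mathcal L(j))$. Together with (9), this proves part 1 of the theorem with $|D_j|\le2495$.

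Finally, $\mathcal L(j)$ is an interval and $v_j(\pi)\ge v_j(\pi_0)$. By (M1) and (10), every good $g$ satisfies
$$\bar v_j(g)=\frac{U_{\mathcal L(j)}(g)}{W_j}\le p_g\,\frac{a(\mathcal L(j))+\Gamma}{W_j}\le p_g\,\frac{v_j(\pi)+14\Gamma+2643}{W_j}.$$
Since $14\Gamma+2643=44643\le c$, summing over $g\in S$ proves part 2. ∎

## 5 Conclusion

For additive utilities with item values in $[0,1]$, the size and depth of a hierarchy do not force agnostic envy to grow. One allocation and one price vector serve all individuals and all groups, up to absolute constants and for arbitrary weights.

Three questions remain open.

- **Computation.** Lemma 1 uses a fixed-point theorem, and we do not know a polynomial-time algorithm for finding such an allocation.
- **The unit of the allowance.** Our allowance is measured by the largest item value in the whole instance. Proposition 1 rules out measuring it by the agnostic values of the envious node. The largest item value among that node's own leaves might still suffice.
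- **Efficiency.** Our allocation is Pareto optimal only up to an additive constant per leaf. We do not know whether constant envy at all levels is compatible with exact Pareto optimality.
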